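# Subsampling below the nuisance dimension for generalized linear models with sub-Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many responses must be subsampled to estimate one coefficient of the full data maximum likelihood estimator (MLE) in a generalized linear model whose nuisance parameter is not sparse. The $p$-dimensional covariates are available on all $n$ units and come from an unknown, well-conditioned sub-Gaussian law. The mean function is increasing, Lipschitz and analytic in a strip, as in logistic regression. The norm of the full data MLE and a weighted second moment matrix are bounded, and the model may be misspecified. From $r$ subsampled responses we construct an estimator with root mean squared error of order at most $r^{-1/2}+\sqrt p/r+\sqrt{(p+\log n)/n}$. The subsample can therefore be almost as small as the square root of the nuisance dimension. For every such model other than least squares, and for $r\geqslant\log^2n$ and $n\geqslant C(p+r^2\log^2n)$, this rate is optimal among all schemes that select units from the covariates alone. Schemes that adapt to the responses already observed can gain at most a factor $\log n$. The estimator is not claimed to be computable in polynomial time in general.

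**Keywords** dense nuisance parameter, measurement constraints, minimax rate, polynomial approximation, subsampling

**MSC(2020)** 62R07, 62J12, 62C20

## 1 Introduction

In many massive datasets, such as image collections and health records, every unit carries a long covariate vector, while each response requires an expert or a new measurement. Often only one covariate effect is of interest. Let $x=(z,u^{\mathrm T})^{\mathrm T}\in\mathbb R^p$, where $z$ is the covariate of interest and $u\in\mathbb R^q$ with $q=p-1$. A generalized linear model (GLM) with canonical link takes the conditional density of $y$ to be proportional to

$$\exp\{y(\theta z+\gamma^{\mathrm T}u)-\psi(\theta z+\gamma^{\mathrm T}u)\}.$$

Subsampling aims to approximate the fit on all $n$ units by using only $r\ll n$ of them. Wang et al. [22] and Ai et al. [1] derived optimal subsampling probabilities for fixed $p$. Zhang et al. [23] did so under measurement constraints, where the unsampled responses are unavailable.

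Gao et al. [6] drew attention to the regime $r<p\ll n$, in which the full data fit is low-dimensional but the subsample fit is not. They adapted the decorrelated score of Ning and Liu [14] and obtained root-$r$ inference on $\theta$. Their theory requires both $\gamma$ and a weighted projection of $z$ on $u$ to have $o(\sqrt r/\log p)$ nonzero entries. The full data fit needs no such assumption. This raises the question answered here: without sparsity, how large must the subsample be if only $\theta$ is wanted?

For general covariate distributions, existing methods need $r$ to exceed $p$. Classical root-$r$ theory for the MLE requires $p^2\ll r$ [15], and Lin et al. [12] reached $p^{3/2}\ll r$, up to logarithms, with the jackknife. Higher-order corrections for general smooth functionals [9] still need the dimension to be below the sample size.

More is known under special structure. Sur and Candès [18] described the logistic MLE for Gaussian covariates with $p$ proportional to $r$, and Lu [13] studied dense linear models in a proportional regime. The rate $\sqrt p/r$ is familiar from the estimation of signal strength in linear regression [5, 21]. The closest works are those of Kong and Valiant [10] and Chen et al. [3]. The former estimated the signal strength of a logistic model from about $\sqrt p$ observations, and the latter estimated GLM coefficients by moment methods. Both rely on a Gaussian or approximately Gaussian linear predictor, which reduces the effect of the nuisance parameter to a few scalars. No such reduction is available for general covariates. To our knowledge, consistency for a coefficient of a dense nonlinear GLM with $p/r\to\infty$ was not known for general sub-Gaussian covariates.

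The paper makes two contributions.

(1) For sub-Gaussian covariates, and under the regularity and boundedness assumptions of Section 3, we attain the error $r^{-1/2}+\sqrt p/r+\sqrt{(p+\log n)/n}$. No sparsity is assumed, the coordinates of $x$ may be dependent, and the responses need not follow the model. The main tool is a product inequality (Lemma A.4). It shows that noise can be passed through the nonlinear score equation whenever its covariance matrix has small Frobenius norm, even if the noise itself has a very large Euclidean norm.

(2) For every nonquadratic $\psi$ in this class, we prove a matching lower bound when $r\geqslant\log^2n$ and $n\geqslant C(p+r^2\log^2n)$. Among schemes that select units from the covariates alone, uniform consistency is then possible exactly when $p=o(r^2)$, and the root-$r$ rate exactly when $p=O(r)$. The bound extends to fully adaptive schemes with the loss of a factor $\log n$.

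Estimating a polynomial approximation without bias is an established device [2, 11], as is the use of higher-order U-statistics [16]. The Gaussian mixture in our lower bound is in the tradition of [8]. What is new is the control of the variance for an implicitly defined coefficient when $p\gg r$.

Section 2 constructs the estimator and Section 3 gives its properties. Section 4 treats optimality and implementation, and Section 5 concludes. All proofs are in Appendix A.

## 2 Methodology

Write $\mathcal F_n$ for the full data, $\mu=\dot\psi$ for the mean function, and $e_1$ for the first coordinate vector. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^k}$ for moment norms. Put $(N)_k=N(N-1)\cdots(N-k+1)$. Fix a constant $K\geqslant2$. The constants $c$ and $C$ depend only on $K$ and $\psi$, and may change between occurrences.

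### 2.1 Review of decorrelated score subsampling

The full data MLE $\beta_{\mathrm F}=(\theta_{\mathrm F},\gamma_{\mathrm F}^{\mathrm T})^{\mathrm T}$ solves

$$G_n(\beta_{\mathrm F})=m_{\mathrm F},\qquad G_n(b)=\frac1n\sum_{i=1}^nx_i\mu(x_i^{\mathrm T}b),\qquad m_{\mathrm F}=\frac1n\sum_{i=1}^nx_iy_i.\tag{2.1}$$

As in [6], the target is $\theta_{\mathrm F}$. Draw $r$ units with replacement with probabilities $\pi_i>0$, and mark the sampled quantities by stars. Given $\mathcal F_n$, the vectors

$$\xi_j=\frac{x_j^*y_j^*}{n\pi_j^*},\qquad j=1,\ldots,r,$$

are independent and identically distributed (i.i.d.) with mean $m_{\mathrm F}$.

The decorrelated score removes the first-order effect of an error in a pilot estimator of $\gamma$. The remainder is quadratic in the pilot errors, and sparsity is what makes it small. When $\gamma$ is dense and $p>r$, there is no accurate pilot around which to expand.

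### 2.2 Polarized subsample estimator

The function $G_n$ involves only the covariates. Hence $\theta_{\mathrm F}$ is a known function of the unknown mean $m_{\mathrm F}$. We approximate this function by a polynomial and estimate the polynomial without bias.

*Reference law.* Let $\mathcal P_K$ be the set of laws on $\mathbb R^p$ satisfying

$$\mathrm E\,xx^{\mathrm T}\succeq I/K,\qquad \|a^{\mathrm T}x\|_{L^k}\leqslant K\sqrt k\,\|a\|\quad(a\in\mathbb R^p,\ k\geqslant2).\tag{2.2}$$

An intercept is allowed. For $Q\in\mathcal P_K$, define

$$G(b)=\mathrm E_Q\,x\mu(x^{\mathrm T}b),\qquad H(b)=\mathrm E_Q\,\dot\mu(x^{\mathrm T}b)xx^{\mathrm T},\qquad \zeta(Q)=\sup_{\|b\|\leqslant K}\|G(b)-G_n(b)\|.$$

We work with a law $Q$ for which $\zeta(Q)$ is small. Finding it requires no responses.

*Polynomial iteration.* Put

$$\varepsilon=r^{-1/2}+\sqrt p/r,\quad L=2\log(1/\varepsilon),\quad D=\lceil C_1L^2\rceil,\quad T=t_0+\lceil\log_2L\rceil+1,$$

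and let $R=2K+4$ and $\Lambda=6KR\sqrt D$. The constants $C_1,t_0$, and $h,\kappa,\varepsilon_0$ below, depend only on $K$ and $\psi$ and are fixed in Appendix A. Let $f$ be the degree $D$ truncation of the Chebyshev series of $\mu$ on $[-\Lambda,\Lambda]$. Define $G_f$ and $H_f$ as $G$ and $H$, with $f$ in place of $\mu$. For $m\in\mathbb R^p$, set $b_0=0$ and

$$b_{t+1}=b_t+h\sum_{j=0}^{j_t}\{I-hH_f(b_t)\}^j\{m-G_f(b_t)\},\tag{2.3}$$

where $j_t=0$ for $t<t_0$ and $j_t=D-1$ for $t_0\leqslant t<T$. These are gradient steps followed by approximate Newton steps. The function $F_L(m)=e_1^{\mathrm T}b_T(m)$ is a polynomial of degree at most $D^{2T}$.

*Polar form.* Let $g$ be a polynomial of degree at most $N$. Its polar form $g[v_1,\ldots,v_N]$ is the unique symmetric function that is affine in each argument and satisfies $g[v,\ldots,v]=g(v)$. For every base point $m$, Taylor's formula gives

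$$g[v_1,\ldots,v_N]=\sum_{A\subset\{1,\ldots,N\}}\frac{\nabla^{|A|}g(m)(v_i-m:i\in A)}{(N)_{|A|}}.\tag{2.4}$$

Uniqueness holds because a symmetric multilinear form is determined by its diagonal. If the arguments are independent with mean $m$, the polar form has expectation $g(m)$.

**Algorithm 1** Polarized subsampling algorithm

**Step 1** (Design). Choose $Q\in\mathcal P_K$ from the covariates. If $\varepsilon>\varepsilon_0$ or $\zeta(Q)>\kappa/2$, return $\tilde\theta=0$.

**Step 2** (Sampling). Draw $r$ units, observe their responses, and form $\xi_1,\ldots,\xi_r$.

**Step 3** (Estimation). Return $\tilde\theta=F_L[\xi_1,\ldots,\xi_r]$.

The proof shows that $D^{2T}\leqslant r$ when $\varepsilon\leqslant\varepsilon_0$, so Step 3 is well defined.

## 3 Theoretical properties

We use two assumptions.

**Assumption 3.1.** *On the real line, $0<\dot\mu\leqslant K$. The function $\mu$ extends holomorphically to a neighborhood of the strip $|\operatorname{Im}w|\leqslant1/K$, and $|\mu(w)|\leqslant K(1+|w|)$ on this strip.*

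**Assumption 3.2.** *The full data MLE exists and is unique, $\|\beta_{\mathrm F}\|\leqslant K$, and*

$$\frac1{n^2}\sum_{i=1}^n\frac{y_i^2}{\pi_i}x_ix_i^{\mathrm T}\preceq KI.$$

Assumption 3.1 covers linear, logistic and binomial regression, but not Poisson regression. The matrix condition in Assumption 3.2 holds, for a large enough $K$, if the responses, the numbers $(n\pi_i)^{-1}$ and the eigenvalues of $n^{-1}\sum x_ix_i^{\mathrm T}$ are bounded. Uniform probabilities are therefore allowed.

The first theorem is conditional on the data and holds for all $r$, $p$ and $n$.

**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold. Let $Q\in\mathcal P_K$, $\zeta=\zeta(Q)$, $v=H(\beta_{\mathrm F})^{-1}e_1$ and $\bar\xi=r^{-1}\sum_j\xi_j$. Then*

$$\big[\mathrm E\{(\tilde\theta-\theta_{\mathrm F})^2\mid\mathcal F_n\}\big]^{1/2}\leqslant C\min\Big\{1,\ \frac1{\sqrt r}+\frac{\sqrt p}r+\zeta\Big\},\tag{3.1}$$

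*and*

$$\big[\mathrm E\{(\tilde\theta-\theta_{\mathrm F}-v^{\mathrm T}(\bar\xi-m_{\mathrm F}))^2\mid\mathcal F_n\}\big]^{1/2}\leqslant C\Big(\frac{\sqrt p}r+r^{-5/8}+\zeta\Big).\tag{3.2}$$

The next theorem covers a random design with an unknown law.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds and that $x_1,\ldots,x_n$ are i.i.d. from some law in $\mathcal P_K$. In Step 1, choose $Q$ to minimize $\zeta$ over $\mathcal P_K$ to within $1/n$. With probability at least $1-1/n$ over the covariates, the bound*

$$\big[\mathrm E\{(\tilde\theta-\theta_{\mathrm F})^2\mid\mathcal F_n\}\big]^{1/2}\leqslant C\min\Big\{1,\ \frac1{\sqrt r}+\frac{\sqrt p}r+\sqrt{\frac{p+\log n}n}\Big\}$$

*holds simultaneously for all responses and probabilities satisfying Assumption 3.2.*

**Remark 3.5.** When $n$ is large enough for the last term to be negligible, accuracy $\delta$ needs $O(\delta^{-2}+\sqrt p/\delta)$ responses. The proof uses only $\|e_1\|=1$. It therefore applies to every unit contrast of $\beta_{\mathrm F}$, and coordinatewise to a target of fixed dimension.

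**Remark 3.6.** Block inversion gives $v^{\mathrm T}x=J^{-1}(z-Wu)$, where $J$ and $W$ are the Schur complement and the projection of [6], computed under $Q$. Thus the linear term in (3.2) is built from the decorrelated covariate. The remainder is $o_{\mathrm P}(r^{-1/2})$ if $r\to\infty$, $p=o(r)$ and $\zeta=o(r^{-1/2})$. The higher-order terms of the polar form are what keep the estimator consistent when $p\gg r$.

## 4 Optimal subsample size

### 4.1 Lower bound

Consider procedures that see all the covariates and at most $r$ responses. They may be randomized and may use any estimator. Call a procedure *nonadaptive* if it selects its units without looking at responses. Call it *adaptive* if each selection may depend on the responses already observed. Set $\ell=1$ in the first case and $\ell=\log n$ in the second.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and $\psi$ is not quadratic. Fix $\theta_0$ with $\ddot\mu(\theta_0)\neq0$ and numbers $y_-<\mu(\theta_0)<y_+$. There are positive constants $K_0,c,C_0$, depending only on these choices and on $\psi$, with the following property. Suppose that*

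$$r\geqslant\log^2n,\qquad n\geqslant C_0(p+r^2\log^2n).\tag{4.1}$$

*Let $x_i=(1,u_i^{\mathrm T})^{\mathrm T}$, with $u_i$ i.i.d. uniform on $\{-1,1\}^q$. For every procedure $\hat\theta$, there is a law of responses in $\{y_-,y_+\}$ under which, with probability at least $1/4$, Assumption 3.2 holds with $K=K_0$ and uniform probabilities, and*

$$|\hat\theta-\theta_{\mathrm F}|\geqslant c\Big(\frac1{\sqrt r}+\min\Big\{1,\frac{\sqrt p}{r\ell}\Big\}\Big).$$

*For logistic regression with $(y_-,y_+)=(0,1)$, this law is a mixture of correctly specified models.*

The design in Theorem 4.1 belongs to $\mathcal P_2$. Under (4.1), the last term in Theorem 3.4 is at most $C\sqrt p/r$. The two theorems give the following conclusion.

**Corollary 4.2.** *Suppose that Assumption 3.1 holds, $\psi$ is not quadratic, $K\geqslant K_0$, (4.1) holds and $n\to\infty$. Consider all design laws in $\mathcal P_K$ and all data satisfying Assumption 3.2 with uniform probabilities. The minimax rate in probability for $\theta_{\mathrm F}$ among nonadaptive procedures is*

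$$\min\{1,\ r^{-1/2}+\sqrt p/r\}.$$

*In particular, uniform consistency is possible if and only if $p=o(r^2)$, and the root-$r$ rate is possible if and only if $p=O(r)$. Adaptive procedures improve the rate by at most a factor of order $\log n$.*

**Remark 4.3.** For quadratic $\psi$, the target is a known affine function of $m_{\mathrm F}$. On a well-conditioned design it is then estimated at rate $r^{-1/2}$ for any $p$. The term $\sqrt p/r$ is thus the cost of a nonlinear mean function. The lower bound counts every response that is inspected, so it does not apply to probabilities computed from all $n$ responses, such as the A- and L-optimal ones of [6].

### 4.2 Implementation

The choice of $Q$ in Theorem 3.4 is not constructive. If the covariate law is known and belongs to $\mathcal P_K$, it can serve as $Q$.

The proof of Theorem 3.3 uses (2.2) only for $k\leqslant8D$. If the empirical law of the covariates satisfies these finitely many bounds, it too can serve as $Q$, with $\zeta=0$. This requires $n$ to be a high power of $p$, with an exponent depending on $\varepsilon$.

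In that case the statistic $B_T$ of Lemma A.5 is computable in $npD^{O(T)}$ operations. Averaging $e_1^{\mathrm T}B_T$ over $\lceil\varepsilon^{-2}\rceil$ random orderings of the subsample adds at most $\varepsilon^2$ to the mean squared error of $\tilde\theta$.

## 5 Conclusions

For sub-Gaussian covariates, and under the assumptions above, one coefficient of a dense GLM can be recovered from far fewer responses than there are nuisance parameters. In the range (4.1), the threshold for nonadaptive subsampling is $r\asymp\sqrt p$ in every nonlinear model covered.

Several questions remain. First, we have no polynomial time construction for a general design with $n$ a fixed power of $p$. Second, the factor $\log n$ for adaptive procedures is unresolved. Third, we have not shown that the term $\sqrt{p/n}$ is necessary when $n$ is small. Finally, the proof does not cover heavy-tailed covariates, Poisson regression or nonsmooth losses.

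## Appendix A

Assumption 3.1 is in force throughout. Until the end of the proof of Theorem 3.3, we condition on $\mathcal F_n$, fix $Q\in\mathcal P_K$, and write $\mathrm E_x$ for integration over $x\sim Q$. We take $\varepsilon_0$ small enough that $L$ and $D$ exceed any required constant.

**Lemma A.1.** *There are constants $0<\kappa<\lambda$ such that $\kappa I\preceq H(b)\preceq\lambda I$ for $\|b\|\leqslant R$. On this ball, $\nabla^2G$ and $\nabla^3G$ have multilinear norms at most $C$. If $\|b^\circ\|\leqslant K$ and $\|m-G(b^\circ)\|\leqslant\kappa$, then $G(b)=m$ has a unique solution $\beta(m)$, and*

$$\|\beta(m)-b^\circ\|\leqslant\|m-G(b^\circ)\|/\kappa.$$

*At such points $m$, the first three derivatives of $\beta(\cdot)$ have norms at most $C$.*

*Proof.* Cauchy's estimate gives $|\mu^{(k)}(t)|\leqslant C(1+|t|)$ for $k\leqslant3$. The upper bounds follow from Hölder's inequality and (2.2). For a unit vector $a$ and a large constant $M$,

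$$\mathrm E_x(a^{\mathrm T}x)^21\{|x^{\mathrm T}b|\leqslant M\}\geqslant\frac1K-\|a^{\mathrm T}x\|_{L^4}^2\,Q(|x^{\mathrm T}b|>M)^{1/2}\geqslant\frac1{2K}.$$

We may thus take $\kappa=\min_{|t|\leqslant M}\dot\mu(t)/(2K)$.

The map $G-m$ is the gradient of a strictly convex function. On the sphere $\|b-b^\circ\|=\rho\leqslant2$,

$$(b-b^\circ)^{\mathrm T}\{G(b)-m\}\geqslant\kappa\rho^2-\rho\|m-G(b^\circ)\|.\tag{A.1}$$

When the right side is positive, the minimizer lies inside the sphere. This proves existence, uniqueness and the distance bound. The derivative bounds follow by differentiating $G(\beta(m))=m$. □

Set $h=1/(2\lambda)$.

**Lemma A.2.** *For a suitable $C_1\geqslant1$, all $\|b\|\leqslant R$ and all $k\geqslant0$,*

$$\|G_f(b)-G(b)\|+\|H_f(b)-H(b)\|\leqslant Ce^{-L},\qquad\|f^{(k)}(x^{\mathrm T}b)\|_{L^2}\leqslant CD^{2k+1}.$$

*Proof.* We use three classical facts [4, 19].

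(i) A function holomorphic and bounded by $B$ inside the Bernstein ellipse of parameter $\rho>1$ has Chebyshev coefficients bounded by $2B\rho^{-j}$.

(ii) A polynomial $g$ of degree at most $D$ with $|g|\leqslant B$ on $[-\Lambda,\Lambda]$ has $|\dot g|\leqslant D^2B/\Lambda$ there (Markov's inequality).

(iii) Such a polynomial satisfies $|g(t)|\leqslant B(2|t|/\Lambda)^D$ for $|t|>\Lambda$.

Apply (i) to $w\mapsto\mu(\Lambda w)$ with $\rho=1+1/(K\Lambda)$ and $B=C\Lambda$. Together with (ii) for each Chebyshev polynomial, this gives, on $[-\Lambda,\Lambda]$,

$$|f-\mu|+|\dot f-\dot\mu|\leqslant C\Lambda\sum_{j>D}j^2e^{-cj/\Lambda}\leqslant Ce^{-c\sqrt D}.$$

In particular $|f|\leqslant CD$ there, and (ii) gives $|f^{(k)}|\leqslant CD^{2k+1}$ there.

Let $t=x^{\mathrm T}b$. By (2.2) and the choice of $\Lambda$, we have $\|2t/\Lambda\|_{L^{8D}}\leqslant1$. Hence

$$\mathrm E_x\big[(2|t|/\Lambda)^{4D}1\{|t|>\Lambda\}\big]\leqslant2^{-4D}\,\mathrm E_x(2|t|/\Lambda)^{8D}\leqslant2^{-4D}.$$

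With (iii), this proves the bound on $f^{(k)}$. It also gives

$$\|f(t)-\mu(t)\|_{L^4}+\|\dot f(t)-\dot\mu(t)\|_{L^4}\leqslant Ce^{-c\sqrt D}+CD^32^{-D}.$$

The right side is at most $Ce^{-L}$ for large $C_1$. Hölder's inequality completes the proof. □

It follows that, for $\|b\|\leqslant R$, the symmetric matrix $I-hH_f(b)$ has its spectrum in $[0,1-h\kappa/2]$.

**Lemma A.3.** *For a suitable constant $t_0$, the following holds. If $\|b^\circ\|\leqslant K$ and $\|m-G(b^\circ)\|\leqslant\kappa$, then $\|b_t(m)\|\leqslant R$ for $t\leqslant T$, and $\|b_T(m)-\beta(m)\|\leqslant Ce^{-L}$.*

*Proof.* Put $d_t=\|b_t-\beta(m)\|$, so $d_0\leqslant K+1$. For a gradient step, Lemmas A.1 and A.2 give

$$d_{t+1}\leqslant(1-h\kappa)d_t+Ce^{-L}.$$

By induction, $d_t\leqslant K+2$ and $\|b_t\|\leqslant R$ during these steps. For the later steps,

$$h\sum_{j<D}(I-hH_f)^j=H_f^{-1}\{I-(I-hH_f)^D\},$$

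which differs from $H^{-1}$ by at most $Ce^{-L}$. Taylor's formula then gives $d_{t+1}\leqslant C_2d_t^2+C_2e^{-L}$ for a constant $C_2\geqslant1$, as long as $d_t\leqslant1$.

Choose $t_0$ so that $C_2d_{t_0}\leqslant1/4$. The numbers $w_t=2C_2d_t$ satisfy $w_{t+1}\leqslant\max\{w_t^2,4C_2^2e^{-L}\}$. Hence

$$w_{t_0+j}\leqslant\max\{2^{-2^j},4C_2^2e^{-L}\}.$$

This keeps the iterates in the ball, and $j=\lceil\log_2L\rceil+1$ gives the claim. □

For a square-integrable random vector $Z$, define

$$\|Z\|_*=\|\mathrm E\,ZZ^{\mathrm T}\|_F^{1/2}.$$

This is the Schatten 4-norm of the operator $a\mapsto a^{\mathrm T}Z$ from $\mathbb R^p$ to $L^2$, so it satisfies the triangle inequality. It equals $\|Z\|$ for constant $Z$. Moreover, $\|AZ\|_*\leqslant\|A\|\|Z\|_*$ for a constant matrix $A$, and $\mathrm E(e_1^{\mathrm T}Z)^2\leqslant\|Z\|_*^2$.

**Lemma A.4** (Product inequality). *Let $Z_1,\ldots,Z_k$ be independent square-integrable random vectors, and let $\varphi\in L^2(Q)$. Then $Y=\mathrm E_x\{x\varphi(x)\prod_{j=1}^kx^{\mathrm T}Z_j\}$ satisfies*

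$$\|Y\|_*\leqslant\|\varphi\|_{L^2}\,\{2K^2(k+1)\}^{(k+1)/2}\prod_{j=1}^k\|Z_j\|_*.$$

*Proof.* Let $x,x'$ be independent with law $Q$, let $A$ have rows $a_i^{\mathrm T}$, and let $l\geqslant2$. Conditioning on $x'$ and then using Minkowski's inequality gives

$$\|x^{\mathrm T}Ax'\|_{L^l}\leqslant K\sqrt l\,\Big(\sum_i\|a_i^{\mathrm T}x'\|_{L^l}^2\Big)^{1/2}\leqslant K^2l\,\|A\|_F.\tag{A.2}$$

Put $\Gamma_j=\mathrm E\,Z_jZ_j^{\mathrm T}$. By independence,

$$\mathrm E\,Y^{\mathrm T}AY=\mathrm E_{x,x'}\Big\{\varphi(x)\varphi(x')\,(x^{\mathrm T}Ax')\prod_{j=1}^kx^{\mathrm T}\Gamma_jx'\Big\}.$$

Apply Hölder's inequality, with exponent $2$ for $\varphi(x)\varphi(x')$ and exponent $2k+2$ for each other factor. By (A.2), the right side is at most

$$\|\varphi\|_{L^2}^2\{2K^2(k+1)\}^{k+1}\|A\|_F\prod_j\|\Gamma_j\|_F.$$

Take the supremum over $\|A\|_F=1$, and then the square root. □

**Lemma A.5.** *Suppose that Assumption 3.2 holds and $\zeta\leqslant\kappa/2$. Put $r_0=\lceil KD^{16T}\sqrt p\rceil$ and $N=D^{3T}r_0$. There is a function $B_T$ of $N$ vectors, affine in each, such that $B_T(m,\ldots,m)=b_T(m)$ for all $m$. For i.i.d. copies $\xi_1,\ldots,\xi_N$ of the subsample vector,*

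$$\operatorname{var}\{e_1^{\mathrm T}B_T(\xi_1,\ldots,\xi_N)\}\leqslant1.$$

*Proof.* Set $B_0=0$. Given $B_t$, form the following objects from mutually disjoint sets of inputs:

- a copy $Z_0$ of $B_t$;
- the average $\bar Z$ of $r_0$ inputs;
- the vector $\hat G=\mathrm E_x\{x\,f[x^{\mathrm T}Z_1,\ldots,x^{\mathrm T}Z_D]\}$, using $D$ copies $Z_i$ of $B_t$;
- matrices $\hat H_1,\ldots,\hat H_{j_t}$, each of the form $\mathrm E_x\{xx^{\mathrm T}\dot f[x^{\mathrm T}Z_1,\ldots,x^{\mathrm T}Z_D]\}$ with its own $D$ copies of $B_t$.

Define

$$Y_0=\bar Z-\hat G,\qquad Y_j=(I-h\hat H_j)Y_{j-1},\qquad B_{t+1}=Z_0+h\sum_{j=0}^{j_t}Y_j.$$

This uses at most $1+D^2$ copies of $B_t$ and $r_0$ further inputs. By induction, $B_t$ uses at most $D^{3t}r_0$ inputs, is affine in each, and equals $b_t(m)$ when all inputs equal $m$. In particular, $\mathrm EB_t=b_t(m_{\mathrm F})$. Lemma A.3 applies with $b^\circ=\beta_{\mathrm F}$, so these means have norm at most $R$.

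By Assumption 3.2, $\operatorname{cov}(\xi_1)\preceq KI$. Hence

$$\|\bar Z-m_{\mathrm F}\|_*\leqslant\nu_0:=(K\sqrt p/r_0)^{1/2}\leqslant D^{-8T}.$$

We show by induction that $\|B_t-\mathrm EB_t\|_*\leqslant D^{8t}\nu_0$. Fix $t<T$, and put $b=\mathrm EB_t$ and $\nu=D^{8t}\nu_0\leqslant D^{-8}$.

Expand the polar form of $f$ at $x^{\mathrm T}b$ by (2.4). There are $\binom Dk$ terms of order $k$, each with coefficient $1/(D)_k$. Lemmas A.2 and A.4 give

$$\|\hat G-G_f(b)\|_*\leqslant\sum_{k\geqslant1}\frac{CD^{2k+1}}{k!}\{2K^2(k+1)\}^{(k+1)/2}\nu^k\leqslant D\sum_{k\geqslant1}(CD^2\nu)^k\leqslant CD^3\nu.$$

For $Y$ independent of $\hat H_j$, the same expansion for $\dot f$, with the additional factor $x^{\mathrm T}Y$, gives

$$\|\{\hat H_j-H_f(b)\}Y\|_*\leqslant CD^5\nu\,\|Y\|_*.$$

Put $s_j=\|Y_j-\mathrm EY_j\|_*$, so that $s_0\leqslant CD^3\nu$. Since $\|I-hH_f(b)\|\leqslant1$, we have $\|\mathrm EY_j\|\leqslant\|\mathrm EY_0\|\leqslant C$. Also,

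$$Y_j-\mathrm EY_j=\{I-hH_f(b)\}(Y_{j-1}-\mathrm EY_{j-1})-h\{\hat H_j-H_f(b)\}Y_{j-1}.$$

Therefore $1+s_j\leqslant(1+CD^5\nu)(1+s_{j-1})$. It follows that $s_j\leqslant CD^6\nu$ for $j<D$, and so

$$\|B_{t+1}-\mathrm EB_{t+1}\|_*\leqslant\nu+CD^7\nu\leqslant D^8\nu.$$

This completes the induction. At $t=T$ the bound is at most $1$. □

*Proof of Theorem 3.3.* If the algorithm stops in Step 1, the left sides of (3.1) and (3.2) are at most $C$, and the rates on the right are bounded below by a constant. We may therefore assume $\varepsilon\leqslant\varepsilon_0$ and $\zeta\leqslant\kappa/2$. Write $F(m)=e_1^{\mathrm T}\beta(m)$.

(i) *Bias.* We have $D^T=\exp\{O(\log^2L)\}$ and $L=2\log(1/\varepsilon)$. Thus, for small $\varepsilon_0$,

$$N/r\leqslant2KD^{19T}\varepsilon\leqslant\varepsilon^{5/6}.\tag{A.3}$$

In particular $\deg F_L\leqslant N\leqslant r$, and $\mathrm E\tilde\theta=F_L(m_{\mathrm F})$. Since $\|m_{\mathrm F}-G(\beta_{\mathrm F})\|\leqslant\zeta$, Lemmas A.1 and A.3 give

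$$|F_L(m_{\mathrm F})-\theta_{\mathrm F}|\leqslant C(\varepsilon^2+\zeta).$$

(ii) *The first two derivatives.* Fix a unit vector $a$ and put $\delta=e^{-L/3}$. Let $g(t)$ be $F_L(m_{\mathrm F}+ta)$ minus the quadratic Taylor polynomial of $F(m_{\mathrm F}+ta)$ at $t=0$. This is a polynomial of degree at most $D^{2T}$. By Lemmas A.1 and A.3, $|g|\leqslant C\delta^3$ on $[-\delta,\delta]$. Markov's inequality gives

$$|\dot g(0)|\leqslant CD^{4T}\delta^2\leqslant C\varepsilon,\qquad|\ddot g(0)|\leqslant CD^{8T}\delta\leqslant C.$$

Moreover, $\nabla F(m_{\mathrm F})=H(\beta(m_{\mathrm F}))^{-1}e_1$ is within $C\zeta$ of $v$. Consequently,

$$\|\nabla F_L(m_{\mathrm F})-v\|\leqslant C(\varepsilon+\zeta),\qquad\|\nabla^2F_L(m_{\mathrm F})\|\leqslant C.\tag{A.4}$$

(iii) *Variance.* The expansion (2.4) at $m_{\mathrm F}$ is the Hoeffding decomposition [7], and its terms are uncorrelated. For every $N'\geqslant N$,

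$$\operatorname{var}F_L[\xi_1,\ldots,\xi_{N'}]=\sum_{k=1}^N\frac{\sigma_k^2}{k!\,(N')_k},\qquad\sigma_k^2=\mathrm E\{\nabla^kF_L(m_{\mathrm F})(\xi_1-m_{\mathrm F},\ldots,\xi_k-m_{\mathrm F})\}^2.$$

By uniqueness of the polar form, $F_L[\xi_1,\ldots,\xi_N]$ is the average of $e_1^{\mathrm T}B_T$ over all permutations of its inputs. By Lemma A.5 and Jensen's inequality, the displayed sum is at most $1$ when $N'=N$. Since $(N)_k/(r)_k\leqslant(N/r)^k$, (A.3) gives

$$\sum_{k=3}^N\frac{\sigma_k^2}{k!\,(r)_k}\leqslant(N/r)^3\leqslant\varepsilon^{5/2}.$$

By (A.4), $\sigma_2^2\leqslant K^2\|\nabla^2F_L(m_{\mathrm F})\|_F^2\leqslant Cp$. The second-order term therefore has variance at most $Cp/r^2$. The first-order term is $\nabla F_L(m_{\mathrm F})^{\mathrm T}(\bar\xi-m_{\mathrm F})$. By (A.4), it differs from $v^{\mathrm T}(\bar\xi-m_{\mathrm F})$ by at most $C(\varepsilon+\zeta)/\sqrt r$ in $L^2$.

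Combining these bounds with (i), and using $\varepsilon^{5/4}\leqslant C(r^{-5/8}+\sqrt p/r)$, proves (3.2). Finally, $v^{\mathrm T}(\bar\xi-m_{\mathrm F})$ has variance at most $C/r$, which gives (3.1). □

*Proof of Theorem 3.4.* By the constant bound in (3.1), we may assume $p+\log n\leqslant n$. Let $P$ be the true design law. It suffices to prove that, with probability at least $1-1/n$,

$$\zeta(P)\leqslant C\eta_n,\qquad\eta_n:=\sqrt{(p+\log n)/n}.\tag{A.5}$$

The quantity $\zeta(P)$ is the supremum of the centered empirical means of $(a^{\mathrm T}x)\mu(x^{\mathrm T}b)$ over $\|a\|\leqslant1$ and $\|b\|\leqslant K$. These functions vanish at $a=0$. Their increments have sub-exponential norm at most $C(\|a-a'\|+\|b-b'\|)$.

Take $2^{-j}$-nets of the index set, with log-cardinality at most $Cp(j+1)$, and put $t_j=C\{p(j+1)+\log n\}$. By Bernstein's inequality [20, Theorem 2.8.1] and a union bound, with probability at least $1-1/n$, every increment between nearest points of successive nets is at most $C2^{-j}(\sqrt{t_j/n}+t_j/n)$. Summing over $j$ proves (A.5). □

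For the lower bound, put $\rho_{ij}=u_i^{\mathrm T}u_j/q$. By (4.1), $n$ exceeds any required constant once $C_0$ is large.

**Lemma A.6.** *Suppose that $\log^2n\leqslant r\leqslant q$. With probability at least $0.99$,*

$$\max_{i\neq j}|\rho_{ij}|\leqslant\varrho:=\sqrt{8\log n/q},\qquad\max_{|A|=r}\ \sum_{i,j\in A,\ i<j}\rho_{ij}^2\leqslant Cr^2/q.$$

*Proof.* The first bound follows from Hoeffding's inequality and a union bound.

An $r\times q$ matrix of independent signs has norm at most $C(\sqrt r+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ [20, Theorem 4.4.5]. Thus, with probability at least $1-2n^{-r}$, every set of $r$ rows has squared norm at most $qM$, where $M=C(1+r\log n/q)$.

Fix such a set and label its rows $1,\ldots,r$. Put $\Gamma_t=q^{-1}\sum_{i<t}u_iu_i^{\mathrm T}$. Then $\operatorname{tr}\Gamma_t\leqslant r$ and $u_t^{\mathrm T}\Gamma_tu_t=q\sum_{i<t}\rho_{it}^2$. Let $g$ be an independent standard Gaussian vector. On the event $\|\Gamma_t\|\leqslant M$, the inequality $\cosh s\leqslant e^{s^2/2}$ gives

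$$\mathrm E_{u_t}e^{u_t^{\mathrm T}\Gamma_tu_t/(4M)}=\mathrm E_g\mathrm E_{u_t}e^{g^{\mathrm T}\Gamma_t^{1/2}u_t/\sqrt{2M}}\leqslant\det\{I-\Gamma_t/(2M)\}^{-1/2}\leqslant e^{r/(2M)}.$$

By successive conditioning and Markov's inequality, $\sum_tu_t^{\mathrm T}\Gamma_tu_t1\{\|\Gamma_t\|\leqslant M\}$ exceeds $2r^2+8Mr\log n$ with probability at most $n^{-2r}$. Take a union bound over the sets, and note that $Mr\log n\leqslant Cr^2$. □

Let $\sigma(t)=1/(1+e^{-t})$, and let $V$ be standard normal.

**Lemma A.7.** *Suppose that $\log^2n\leqslant r\leqslant q$, and fix $a\in\mathbb R$ and $\tau>0$. Consider two laws for the responses.*

*Under $\mathrm P_1$, draw $\gamma\sim N(0,\tau^2I/q)$, and then let $y_i=y_+$ independently with probability $\sigma(a+u_i^{\mathrm T}\gamma)$.*

*Under $\mathrm P_0$, let $y_i=y_+$ independently with probability $\mathrm E\sigma(a+\tau V)$.*

*There is an absolute constant $c_0>0$ such that, if $\tau^2\leqslant c_0\sqrt q/(r\ell)$, the two laws of everything seen by the procedure are within total variation distance $1/5$.*

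*Proof.* Condition on the randomness of the procedure and on a design satisfying Lemma A.6. We may assume that exactly $r$ distinct units $i_1,\ldots,i_r$ are queried.

A standard logistic variable has the law of $SV$, where $S$ is independent of $V$ and $S/2$ has the Kolmogorov distribution [17]. That distribution function is $O(e^{-c/t^2})$ near zero, so $\mathrm ES^{-2}<\infty$. We can thus generate the $t$-th observed response by setting it to $y_+$ exactly when $a+w_t>0$, where

$$w_t=u_{i_t}^{\mathrm T}\gamma+S_tV_t\quad\text{under }\mathrm P_1,\qquad w_t=\tau V_t'+S_tV_t\quad\text{under }\mathrm P_0.$$

Here the $S_t,V_t,V_t'$ are independent copies of $S,V,V$. It suffices to compare the laws of $(w_t)$ given $(S_t)$.

Under $\mathrm P_1$, the posterior of $\gamma$ after $t-1$ observations is Gaussian. Adaptive selection does not change its form. For any units $i,j$,

$$\operatorname{cov}(u_i^{\mathrm T}\gamma,u_j^{\mathrm T}\gamma\mid w_1,\ldots,w_{t-1})=\tau^2\rho_{ij}-k_i^{\mathrm T}\Sigma^{-1}k_j,\tag{A.6}$$

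where $k_i=\tau^2(\rho_{i,i_l})_{l<t}$, $\rho_{ii}=1$ and $\Sigma\succeq\operatorname{diag}(S_l^2)_{l<t}$.

The predictive law of $w_t$ is therefore $N(\alpha_t,S_t^2+\tau^2-d_t)$, where $\alpha_t$ is the posterior mean of $u_{i_t}^{\mathrm T}\gamma$ and

$$0\leqslant d_t\leqslant\min\Big\{\tau^2,\ \tau^4\sum_{l<t}\rho_{i_l,i_t}^2S_l^{-2}\Big\}.$$

Under $\mathrm P_0$ the predictive law is $N(0,S_t^2+\tau^2)$. The chain rule and the inequality $-s-\log(1-s)\leqslant s^2/(1-s)$ give, conditionally on $(S_t)$,

$$\mathrm{KL}(\mathrm P_1,\mathrm P_0)\leqslant\sum_{t=1}^r\frac{\mathrm E_1(\alpha_t^2+d_t)}{2S_t^2}.\tag{A.7}$$

(i) *Nonadaptive procedures.* The indices are fixed, and $\mathrm E_1\alpha_t^2=d_t$ by the law of total variance. Averaging (A.7) over $(S_t)$ and using Lemma A.6 bounds the divergence by $C\tau^4r^2/q\leqslant Cc_0^2$.

(ii) *Adaptive procedures.* Put $\Omega=\sum_tS_t^{-2}$. With probability at least $0.99$, $\Omega\leqslant Cr$. On this event $\tau^2\varrho\,\Omega\leqslant1$ for small $c_0$. For two distinct units not yet queried, the covariance (A.6) is then at most $\tau^2\varrho+\tau^4\varrho^2\Omega\leqslant2\tau^2\varrho$ in absolute value.

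For each unit $i$, follow the posterior mean of $u_i^{\mathrm T}\gamma$ and stop it just before $i$ is queried. This is a martingale under $\mathrm P_1$. Its $t$-th increment is conditionally Gaussian with variance at most $4\tau^4\varrho^2/S_t^2$. Each of these $n$ martingales is thus sub-Gaussian with variance proxy $4\tau^4\varrho^2\Omega$.

Since $\alpha_t$ is the current value of one of them,

$$\mathrm E_1\alpha_t^2\leqslant C\tau^4\varrho^2\,\Omega\log n.$$

Also $d_t\leqslant\tau^4\varrho^2\Omega$. Hence (A.7) is at most $C\tau^4r^2\log^2n/q\leqslant Cc_0^2$.

In both cases, Pinsker's inequality proves the lemma for small $c_0$, after adding the probabilities of the excluded events. □

*Proof of Theorem 4.1.* Take $Q$ to be the design law. Fix $K=K_0\geqslant|\theta_0|+2+2\max(y_-^2,y_+^2)$ large enough for Assumption 3.1. Constants may now also depend on $\theta_0$ and $y_\pm$. Define $a_0$ by

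$$y_-+(y_+-y_-)\sigma(a_0)=\mu(\theta_0).$$

Let $\mathrm P_0$ generate the responses independently of the design, with $\mathrm P_0(y_i=y_+)=\sigma(a_0)$. Then $\mathrm E_0xy=G(\theta_0e_1)$.

(i) *The full data fit.* Suppose that the pairs $(x_i,y_i)$ are i.i.d., $y_i\in\{y_-,y_+\}$, and $\mathrm E\,xy=G(b)$ with $\|b\|\leqslant K-1$. With probability at least $0.95$, three events hold: (A.5), the bound $\|m_{\mathrm F}-G(b)\|\leqslant C\eta_n$, and $I/2\preceq n^{-1}\sum x_ix_i^{\mathrm T}\preceq2I$. The second follows from Chebyshev's inequality, and the third from the standard covariance bound for sub-Gaussian rows [20], since $n\geqslant C_0p$.

On these events, the argument at (A.1), applied to $G_n-m_{\mathrm F}$, shows that $\beta_{\mathrm F}$ exists uniquely and

$$\|\beta_{\mathrm F}-b\|\leqslant C\eta_n.\tag{A.8}$$

Assumption 3.2 also holds on these events when $C_0$ is large.

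(ii) *The case $p\leqslant r\ell^2$.* Put $\Delta=c_1r^{-1/2}$. Let $\mathrm P_1$ generate i.i.d. responses with mean $\mu(\theta_0+\Delta)$, independently of the design. Then $b=(\theta_0+\Delta)e_1$ in (i). The divergence between the two laws of the observations is at most $Cr\Delta^2$, also for adaptive procedures. Their total variation distance is at most $1/5$ for small $c_1$.

(iii) *The case $p>r\ell^2$.* Here $q\geqslant r$. Put $\tau^2=c_1\min\{1,\sqrt q/(r\ell)\}$, and choose $a$ with $\mathrm E\sigma(a+\tau V)=\sigma(a_0)$. Then $a=a_0+O(\tau^2)$. Let $\mathrm P_1$ be as in Lemma A.7, so that the total variation distance is again at most $1/5$ for small $c_1$.

With probability at least $0.99$, $|\|\gamma\|^2-\tau^2|\leqslant C\tau^2/\sqrt q$. Fix such a $\gamma$, and write $\mathrm E(xy\mid\gamma)=(m_1,m_u^{\mathrm T})^{\mathrm T}$. Taylor expansion of $\mathrm E\sigma(a+u^{\mathrm T}\gamma)$, $\mathrm E\sigma(a+\tau V)$ and $\mathrm E\,u\sigma(a+u^{\mathrm T}\gamma)$ gives

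$$m_1=\mu(\theta_0)+O(\tau^3+\tau^2/\sqrt q),\qquad m_u=(y_+-y_-)\dot\sigma(a_0)\gamma+O(\tau^2).$$

Vector remainders are in Euclidean norm. By Lemma A.1, this moment vector equals $G(b)$ for some $b=(\vartheta,g^{\mathrm T})^{\mathrm T}$ within $O(\tau)$ of $\theta_0e_1$. Expanding $G$ at $\theta_0e_1$ gives

$$m_u=\dot\mu(\theta_0)g+O(\tau^2),$$

$$m_1=\mu(\theta_0)+\dot\mu(\theta_0)(\vartheta-\theta_0)+\tfrac12\ddot\mu(\theta_0)\{(\vartheta-\theta_0)^2+\|g\|^2\}+O(\tau^3).$$

Hence $g=\omega\gamma+O(\tau^2)$, with $\omega=(y_+-y_-)\dot\sigma(a_0)/\dot\mu(\theta_0)>0$, and

$$\vartheta-\theta_0=-\frac{\ddot\mu(\theta_0)\,\omega^2}{2\dot\mu(\theta_0)}\,\tau^2+O(\tau^3+\tau^2/\sqrt q).$$

Since $q\geqslant\log^2n$ is large and $c_1$ is small, $|\vartheta-\theta_0|\geqslant\Delta:=c_2\tau^2$ for a constant $c_2>0$.

(iv) *Conclusion.* In both cases, $\Delta$ is at least a constant multiple of $r^{-1/2}+\min\{1,\sqrt p/(r\ell)\}$. By (4.1), the right side of (A.8) is at most $\Delta/4$ once $C_0$ is large.

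Thus, outside an event of probability at most $0.1$ under each law, Assumption 3.2 holds and

$$|\theta_{\mathrm F}-\theta_0|\leqslant\Delta/4\ \text{ under }\mathrm P_0,\qquad|\theta_{\mathrm F}-\theta_0|\geqslant3\Delta/4\ \text{ under }\mathrm P_1.$$

The total variation bound gives

$$\mathrm P_0(|\hat\theta-\theta_0|\geqslant\Delta/2)+\mathrm P_1(|\hat\theta-\theta_0|<\Delta/2)\geqslant4/5.$$

Under one of the two laws, therefore, Assumption 3.2 holds and $|\hat\theta-\theta_{\mathrm F}|\geqslant\Delta/4$ with probability at least $0.3$. In the logistic case with $(y_-,y_+)=(0,1)$, every law used above is a logistic model or a mixture of logistic models. □
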